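# Two-Agent Stochastic Bounded Confidence Dynamics: Exact Tail Asymptotics under Smoothly Decaying Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic bounded confidence dynamics describe noisy agents who become less likely to influence one another as their opinions separate. For two agents, the known finite-time results are upper bounds on the probability that the opinion difference at time $t$ exceeds a level $k$. We determine this probability up to a factor $1+o(1)$ whenever $k\to\infty$ and $k=o(t)$. We assume that the agents start in agreement, that the noise is symmetric with an exponential moment, and that the influence function is non-degenerate and decays smoothly with an exponent between $0$ and $2$. One formula covers the stationary regime, the transient regime and a Gaussian crossover between them. Under the same assumptions, we find the limit law of the running maximum and an exact test for almost sure envelopes.

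## I. Introduction

People who talk to each other regularly may still disagree sharply from time to time. A model of opinion formation should say how likely such episodes are, and how soon they can occur.

Classical models let agents average their opinions either along a social graph or when their opinions are close. The stochastic bounded confidence (SBC) model of Baccelli, Chatterjee and Vishwanath [1] combines these mechanisms and adds noise. Neighbors at opinion distance $x$ influence each other with probability $G(x)$. A pair of agents is stable if $G(x)\gtrsim x^{-(2-\delta)}$ for some $\delta>0$, that is, if $\liminf_{x\to\infty}x^{2-\delta}G(x)>0$.

Shree, Kishore, Chatterjee and Jagannathan [2] began the finite-time analysis of the opinion difference $Y(t)$. For such $G$, sub-Gaussian noise and $0<\beta<\delta/4$, their main result is
$$\mathbb P_0\big(|Y(t)|\ge c_0t^{1/2-\beta}\big)\le 4c_1t^2\exp\big(-c_2t^{\delta/6-2\beta/3}\big).\tag{1}$$
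The extended version [3] improves the prefactor and treats bistar graphs, but keeps the two-agent exponent. Neither paper gives a lower bound.

The process $Y$ is a random walk with position-dependent resetting, and its Brownian analogue has been studied separately. Pinsky [4] expressed mean hitting times through positive solutions of a differential equation, and found their logarithmic order for power-law rates. Keidar and Reuveni [5] obtained the leading stretched-exponential term of the stationary density by an ansatz. For a constant rate, Majumdar, Sabhapandit and Schehr [6] showed that stationarity spreads behind a moving front. Denisov, Korshunov and Wachtel [7] proved exact Weibull-type stationary tails for chains confined by a vanishing drift rather than by resets. These results do not give the finite-time tail of $Y$.

In this paper, we replace (1) by an asymptotic equality. For symmetric noise with an exponential moment and the smoothly decaying influence functions of Definition 1, we find $\mathbb P_0(|Y(t)|\ge k)$ with relative error $o(1)$ throughout the range $1\ll k\ll t$. This identifies every term of the exponent, the prefactor and the dependence on time. The noise may be discrete, continuous or singular. By comparison, we also improve (1) for every non-increasing $G\gtrsim x^{-(2-\delta)}$, $0<\delta<2$, without smoothness.

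Sec. II recalls the model, and Sec. III states and discusses the results. Sec. IV outlines the argument. The complete proofs are in the Appendix.

## II. Stochastic Bounded Confidence Opinion Dynamics

In SBC dynamics [1], each vertex $u$ of a graph holds a real opinion $X_u(t)$. In each time slot, some disjoint pairs of neighbors meet. A pair $u,v$ that meets moves to its midpoint with probability $G_{u,v}(|X_u(t)-X_v(t)|)$. Every agent then receives an independent noise increment.

We consider two agents who meet in every slot. Their difference $Y(t)=X_1(t)-X_2(t)$ obeys
$$Y(t+1)=\begin{cases}\tilde n(t)&\text{with probability }G(|Y(t)|),\\ Y(t)+\tilde n(t)&\text{otherwise.}\end{cases}$$
In the first case, we say that influence occurs at time $t$. We write $\mathbb P_0$ and $\mathbb E_0$ for the process started from $Y(0)=0$.

Throughout, $G:[0,\infty)\to[0,1]$ is non-increasing, as in [2], [3]. The $\tilde n(t)$ are i.i.d. copies of a symmetric variable $\xi$ with variance $\sigma^2>0$, and $\mathbb Ee^{a|\xi|}<\infty$ for some $a>0$. This includes all non-zero symmetric sub-Gaussian noise. We put $M(\theta)=\mathbb Ee^{\theta\xi}$ and $L=\log M$.

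## III. Main Result and Discussion

**Definition 1 (Regular influence function).** $G$ is *regular* if $\mathbb P(G(|\xi|)<1)>0$ and, for all large $x$, $G$ is positive and $C^2$ with
$$\gamma_1G(x)\le -xG'(x)\le\gamma_2G(x),\qquad x^2|G''(x)|\le CG(x),\tag{2}$$
for constants $0<\gamma_1\le\gamma_2<2$ and $C$.

The first condition only excludes the trivial case $Y(t+1)\equiv\tilde n(t)$. The function used in the computations of [2],
$$G(x)=\frac{B}{1+x^{2-\delta}},\qquad 0<B\le1,\quad 0<\delta<2,\tag{3}$$
is regular.

Let $G$ be regular and let $s_*=L(a/4)/2$. Fix $x_0$ so large that (2) holds on $[x_0,\infty)$ and $-\log(1-G)$ extends from this half-line to an even $C^2$ function $U:\mathbb R\to(0,s_*]$ that is non-increasing on $[0,\infty)$. For $0\le s\le s_*$, define $\theta_s(x)\in(0,a/4]$ by
$$L(\theta_s(x))=U(x)+s.$$
Thus $(1-G(|x|))M(\theta_s(x))=e^s$ for $|x|\ge x_0$. Put
$$\Phi_s(k)=\int_0^k\theta_s(x)\,dx,\qquad \Psi_s(k)=\theta_s(k)^{-3/2}e^{-\Phi_s(k)},$$
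$$m_s(k)=\partial_s\Phi_s(k)=\int_0^k\frac{dx}{L'(\theta_s)},\qquad v_s(k)=-\partial_s^2\Phi_s(k)=\int_0^k\frac{L''(\theta_s)}{L'(\theta_s)^3}\,dx.$$
Let $\mathcal N$ be the standard normal distribution function.

**Theorem 1.** *Let $G$ be regular. There is a constant $\kappa\in(0,\infty)$ with the following property. Let $k\to\infty$ and $t/k\to\infty$. Set $s=0$ if $t\ge m_0(k)$, and otherwise let $s>0$ solve $m_s(k)=t$. Then*
$$\mathbb P_0(|Y(t)|\ge k)\sim\kappa\,\Psi_s(k)\,e^{st+s^2v_s(k)/2}\;\mathcal N\!\left(\frac{t-m_s(k)}{\sqrt{v_s(k)}}-s\sqrt{v_s(k)}\right).\tag{4}$$

The constant $\kappa$ depends only on $G$, the noise and the extension $U$. It is identified in Sec. IV-A. At the thresholds considered in (1), the result takes a simple form. Write $c_*=2\sqrt{2B}/(\sigma\delta)$.

**Proposition 1.**

*(a) Let $G$ be regular, and let $k=c_0t^{1/2-\beta}$ with $c_0>0$ and $0\le\beta<1/2$. Then $\mathbb P_0(|Y(t)|\ge k)\sim\kappa\Psi_0(k)$ as $t\to\infty$. For (3) with $\delta<4/3$, this becomes*
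$$\mathbb P_0(|Y(t)|\ge k)\sim\kappa'\,k^{3(2-\delta)/4}\exp(-c_*k^{\delta/2})$$
*with a constant $\kappa'>0$.*

*(b) Let $G$ be non-increasing, not necessarily regular, with $\liminf x^{2-\delta}G(x)\ge B>0$ and $0<\delta<2$. For each $c'<c_*$, there is $C$ such that*
$$\sup_t\mathbb P_0(|Y(t)|\ge k)\le C\exp(-c'k^{\delta/2})\qquad\text{for all }k>0.$$

Hence the power $\delta/6-2\beta/3$ in (1) improves to $\delta/4-\beta\delta/2$, the range $\beta<\delta/4$ widens to $\beta<1/2$, and the new power is optimal.

For larger $\delta$, the variance of the noise no longer determines the order of the tail. Indeed,
$$\theta_0=\frac{\sqrt{2G}}{\sigma}\Big(1+\frac{6-\mathbb E\xi^4/\sigma^4}{12}\,G+O(G^2)\Big),\tag{5}$$
and for (3) the function $G^{3/2}$ is not integrable when $\delta\ge4/3$. A similar dependence on higher moments appears in [7].

Theorem 1 also shows when the tail becomes stationary. The limiting law $\Pi$ of $Y(t)$ satisfies $\Pi(|x|\ge k)\sim\kappa\Psi_0(k)$, and
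$$\frac{\mathbb P_0(|Y(t)|\ge k)}{\Pi(|x|\ge k)}\to\mathcal N(y)\qquad\text{if }\ \frac{t-m_0(k)}{\sqrt{v_0(k)}}\to y\in(-\infty,\infty].\tag{6}$$
For (3), the transition occurs at a time of order $k^{2-\delta/2}$, within a window of order $k^{2-3\delta/4}$. Well before this window, when $s\sqrt{v_s(k)}\to\infty$, the right side of (4) is equivalent to $\kappa\Psi_s(k)e^{st}/(s\sqrt{2\pi v_s(k)})$.

It was deduced from (1) in [2] that $|Y(t)|$ eventually stays below a power of $t$. We can characterize the envelopes exactly. Let $\Lambda(k)=\kappa\sigma^2\theta_0(k)^{1/2}e^{-\Phi_0(k)}$.

**Proposition 2.** *Let $G$ be regular.*

*(a) If $k\to\infty$ and $t\Lambda(k)\to y\in(0,\infty)$, then $\mathbb P_0(\max_{n\le t}|Y(n)|<k)\to e^{-y}$.*

*(b) Let $k_t$ be non-decreasing with $k_t\to\infty$. Then $\mathbb P_0(|Y(t)|\ge k_t\text{ infinitely often})$ equals $0$ if $\sum_t\Lambda(k_t)<\infty$, and equals $1$ otherwise.*

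For example, take (3) with $\delta<4/3$, and define $k_t$ for large $t$ by $c_*k_t^{\delta/2}=\log t+\lambda\log\log t$. This curve is reached only finitely often if and only if $\lambda>3/2-1/\delta$.

## IV. Proof Outline

### A. One Excursion: The Transform on the Real Axis

Let $T$ be the first time $n\ge1$ at which influence occurs, and let $\mu=\mathbb E_0T$. The path consists of i.i.d. excursions distributed as $(Y(1),\dots,Y(T))$. Define
$$Pf(x)=\mathbb Ef(x+\xi),\qquad Kf(x)=(1-G(|x|))Pf(x),$$
and the measures
$$q_n(f)=\mathbb E_0[f(Y(n));\,T\ge n]=PK^{n-1}f(0),\qquad g_z=\sum_{n\ge1}e^{-zn}q_n.$$
Write $\bar g_s(k)=g_s(\{|x|\ge k\})$.

Let $p_0=1$, and for $j\ge1$ let $p_j$ be the probability of influence at time $j$. Splitting at the start of the current excursion gives
$$\mathbb E_0f(Y(t))=\sum_{n=1}^tp_{t-n}\,q_n(f),\qquad t\ge1.\tag{7}$$

We study $g_s$ with the function $h_s(x)=\theta_s(x)^{-1/2}e^{\Phi_s(|x|)}$. It is the classical Liouville–Green (WKB) approximation, built here from the exact cumulant function $L$.

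**Lemma 1.** *Let $G$ be regular. Then $\mu<\infty$, the limit $\kappa_0=\lim_nq_n(h_0)$ exists in $(0,\infty)$, and*
$$\bar g_s(k)\sim\kappa_0\sigma^{-2}\Psi_s(k)$$
*as $k\to\infty$ and $s\to0$ with $s\ge0$, at arbitrary relative rates.*

The constant in Theorem 1 is $\kappa=\kappa_0/(\sigma^2\mu)$. The idea of correcting an approximately harmonic function by its summable error is used in [7].

### B. Extending to a Fixed Time

To recover (7) from the transform, we tilt the age $n$ of the excursion by $e^{-sn}$, in the manner of Bahadur and Ranga Rao [8]. Lemma 1 gives a central limit theorem for the tilted age, which suffices for (6).

At earlier times, only ages within $O(1/s)$ of $t$ matter. This window is much shorter than a standard deviation, so we need a local limit theorem. It comes from the following estimate, which must lose no more than a constant factor at $u=0$.

**Lemma 2.** *Let $G$ be regular, and let $f_k(x)=\min\{1,(|x|-k)_+\}$. For every $A\ge1$, there are $C,c,k_0,s_0>0$ such that*
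$$|g_{s+iu}(f_k)|\le C\,\Psi_s(k)\,e^{-cu^2v_s(k)}$$
*whenever $k\ge k_0$, $0<s\le s_0$ and $|u|\le A\theta_s(k)^2$.*

We prove this by adapting the weighted $L^2$ method of Combes–Thomas [9] and Agmon [10]. The symmetry of the noise provides the cancellation, so no density or lattice assumption is needed. Lemma 2 is proved before Lemma 1, since its case $u=0$ controls the error terms there.

## V. Concluding Remarks

For two agents with a regular influence function and symmetric noise with an exponential moment, we found the exact asymptotic probability of a disagreement of size $1\ll k\ll t$, together with the exact almost sure envelopes. The constant $\kappa$ is given as a limit rather than in closed form. The argument does not cover $k$ proportional to $t$, the critical decay $G(x)\asymp x^{-2}$, or larger networks, where a single interaction does not regenerate the system.

## Appendix

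Unless stated otherwise, $G$ is regular. Constants $c,C>0$ may change from line to line. They do not depend on $s,u,k,t$ or the space variables. Put
$$\langle x\rangle=1+|x|,\qquad\omega(x)=\frac{U(x)}{\langle x\rangle},\qquad\chi=\omega+\langle x\rangle^{-2},\qquad b=\min\Big\{\frac{\gamma_1}2,\,1-\frac{\gamma_2}2\Big\}>0.$$

### A. Elementary Estimates

**Claim 1.** *The following hold uniformly in $s,s'\in[0,s_*]$ and $x,y\in\mathbb R$.*

*(a) $\theta_s^2\asymp U+s$, and $|\theta_s(x)^2-\theta_{s'}(y)^2|\le C(|U(x)-U(y)|+|s-s'|)$.*

*(b) $|\partial_x^j\theta_s|\le C\theta_0\langle x\rangle^{-j}$ for $j=1,2$. Also $\langle x\rangle\theta_0\ge c\langle x\rangle^b$ and $\chi\le C\theta_0\langle x\rangle^{-1-b}$. On $(0,\infty)$, the logarithmic derivatives of $h_s$, $\Psi_s$ and $\chi$ are $O(\theta_s)$.*

*(c) We have*
$$\theta_s(x+y)\le C\langle y\rangle\theta_s(x),\qquad h_s(x+y)\le C\langle y\rangle e^{a|y|/4}h_s(x),$$
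$$\omega(x+y)\le C\langle y\rangle^3\omega(x),\qquad |U(x+y)-U(x)|\le C\langle y\rangle^4\omega(x).$$

*(d) For $k\ge1$ and $\vartheta=\theta_s(k)$,*
$$\Phi_s(k)\asymp k\vartheta,\qquad m_s(k)\asymp k\vartheta^{-1},\qquad v_s(k)\asymp k\vartheta^{-3},\qquad|\partial_sv_s(k)|\le Ck\vartheta^{-5}.$$

*(e) For fixed $p,\lambda>0$, as $k\to\infty$,*
$$\int_k^\infty\theta_s^{-p}e^{-\lambda\Phi_s}\,dx\sim\lambda^{-1}\theta_s(k)^{-p-1}e^{-\lambda\Phi_s(k)}.$$

*Proof.* On $(0,a/4]$ we have $L\asymp\theta^2$, $L'\asymp\theta$, $L''\asymp1$ and $|L'''|\le C$. This gives (a).

By (2), $|U^{(j)}|\le CU\langle x\rangle^{-j}$ for $j=1,2$. Moreover, $x^{\gamma_1}G$ is eventually non-increasing and $x^{\gamma_2}G$ is eventually non-decreasing. Hence $\theta_0\le C\langle x\rangle^{-\gamma_1/2}$ and
$$1\le\frac{\theta_s(x)}{\theta_s(x')}\le C\Big(\frac{\langle x'\rangle}{\langle x\rangle}\Big)^{\gamma_2/2},\qquad0\le x\le x'.\tag{8}$$
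These bounds and differentiation of $L(\theta_s)=U+s$ give (b). Part (c) follows from (8), the inequality $\langle x\rangle\le\langle y\rangle\langle x+y\rangle$, and the bounds $\theta_s\le a/4$ and $|U'|\le C\omega$.

The four integrands in (d) are of order $\theta_s$, $\theta_s^{-1}$, $\theta_s^{-3}$ and $O(\theta_s^{-5})$. Integrating them with (8) and $\gamma_2<2$ gives (d).

For (e), the function $\theta_s^{-p-1}e^{-\lambda\Phi_s}$ vanishes at infinity. By (b), its derivative is $-\lambda\theta_s^{-p}e^{-\lambda\Phi_s}(1+O(x^{-b}))$. ∎

We record two facts about $g_z$. Since $q_{n+1}(w)=q_n(Kw)$, telescoping gives
$$g_z(w-e^{-z}Kw)=e^{-z}Pw(0)\tag{9}$$
for bounded $w$ and $\operatorname{Re}z>0$. This also holds for $z=0$ once $g_0$ is known to be finite. Next, $g_0(G(|\cdot|))=\mathbb P_0(T<\infty)\le1$, so
$$g_0([-R,R])\le1/G(R).\tag{10}$$

### B. Proof of Theorem 1

We use Lemmas 1 and 2, which are proved in Appendices D and C respectively.

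The function $s\mapsto m_s(k)$ is continuous and strictly decreasing, and $m_\epsilon(k)=O(k)$ for each fixed $\epsilon>0$. Since $t/k\to\infty$, the number $s$ is eventually well defined, and $s\to0$. Write $\vartheta=\theta_s(k)$, $m=m_s(k)$ and $v=v_s(k)$. Then $\vartheta\to0$, $k\vartheta\to\infty$ and $v\to\infty$.

The renewal theorem [11] states that $p_j\to1/\mu$ if $T$ is aperiodic with finite mean $\mu$. It applies because $\mathbb P_0(T=1)=\mathbb EG(|\xi|)>0$. In particular, (7) gives $\Pi=g_0/\mu$, and so $\Pi(|x|\ge k)\sim\kappa\Psi_0(k)$.

Since $f_k\le\mathbf 1_{\{|x|\ge k\}}\le f_{k-1}$, it suffices to prove (4) for $\mathbb E_0f(Y(t))$ with $f\in\{f_k,f_{k-1}\}$. By Claim 1(b), $\Psi_s(k\pm1)\sim\Psi_s(k)$. Hence Lemma 1 holds with $g_s(f)$ in place of $\bar g_s(k)$. Since also $v_s(k-1)\asymp v$, the bound of Lemma 2 holds for both choices of $f$.

Let $Z$ have the law $\mathbb P(Z=n)=e^{-sn}q_n(f)/g_s(f)$. By (7),
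$$\mathbb E_0f(Y(t))=g_s(f)\,e^{st}\,I,\qquad I=\mathbb E\big[p_{t-Z}\,e^{-s(t-Z)};\,Z\le t\big].$$
Put $\bar Z=(Z-m)/\sqrt v$, $\alpha=s\sqrt v$ and $y=(t-m)/\sqrt v$. Note that $\alpha y=0$. It remains to show that
$$I\sim\mu^{-1}e^{\alpha^2/2}\mathcal N(y-\alpha).\tag{11}$$

*Central limit theorem.* Fix $r\in[0,2]$ and let $d=r/\sqrt v$, so that $d=o(\vartheta^2)$. By Claim 1(a) and (d), $\theta_{s+d}(k)\sim\vartheta$ and
$$\Phi_{s+d}(k)=\Phi_s(k)+dm-r^2/2+O\big((k\vartheta)^{-1/2}\big).$$
Lemma 1 therefore gives
$$\mathbb Ee^{-r\bar Z}=e^{dm}\,g_{s+d}(f)/g_s(f)\to e^{r^2/2}.$$
Convergence of moment generating functions on a neighborhood of zero implies weak convergence [12]. Apply this to the law of $\bar Z$ tilted by $e^{-\bar Z}$, and then remove the tilt. The law of $\bar Z$ converges vaguely to the standard normal law. The limit has mass one, so the convergence is weak.

By passing to subsequences, it is enough to consider two cases.

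*Case 1: $\alpha\to\alpha_0<\infty$ and $y\to y_0\in[0,\infty]$.* Here $I=\mathbb E[p_{t-Z}e^{\alpha\bar Z};\bar Z\le y]$, and the integrand is at most $1$. For fixed $D$, the central limit theorem gives $\mathbb P(0\le t-Z\le D)\to0$. We may thus replace $p_{t-Z}$ by $1/\mu$, and
$$I\to\mu^{-1}\int_{-\infty}^{y_0}e^{\alpha_0x}\,d\mathcal N(x)=\mu^{-1}e^{\alpha_0^2/2}\mathcal N(y_0-\alpha_0).$$
This is (11). The same argument with $s=0$ and any $y_0>-\infty$ proves (6).

*Case 2: $\alpha\to\infty$ and $y=0$.* Since $s\le C\vartheta^2$, the two lemmas give, for each fixed $A$,
$$|\mathbb Ee^{-ir\bar Z}|=\frac{|g_{s+ir/\sqrt v}(f)|}{g_s(f)}\le C_Ae^{-c_Ar^2},\qquad|r|\le A\alpha.$$
We now follow the usual route to a local limit theorem [13]. Let $\nu$ be $\alpha\sqrt{2\pi}$ times the law of $s(t-Z)=-\alpha\bar Z$. Suppose that $\varphi$ is continuous and integrable, and that $\hat\varphi(r)=\int e^{-irx}\varphi(x)\,dx$ has compact support. Fourier inversion and dominated convergence give
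$$\int\varphi\,d\nu=\frac1{\sqrt{2\pi}}\int\hat\varphi(r/\alpha)\,\mathbb Ee^{-ir\bar Z}\,dr\to\hat\varphi(0).$$
Apply this to $e^{i\lambda x}\varphi_0(x)$ for each real $\lambda$, where
$$\varphi_0(x)=\frac{\sin^2x}{x^2}+\frac{\sin^2(x+1)}{(x+1)^2}\ge c\langle x\rangle^{-2}.$$
By Lévy's continuity theorem, $\varphi_0\,d\nu\to\varphi_0\,dx$ weakly. Consequently,
$$\int_{[0,\infty)}e^{-x}\,d\nu\to1,\qquad\nu([0,\epsilon])\to\epsilon\quad\text{for each }\epsilon>0.$$
On the event $s(t-Z)>\epsilon$ we have $p_{t-Z}\to1/\mu$ uniformly, because $s\to0$. Letting $\epsilon\downarrow0$ gives $\alpha\sqrt{2\pi}\,I\to1/\mu$. Since $e^{\alpha^2/2}\mathcal N(-\alpha)\sim1/(\alpha\sqrt{2\pi})$, this is (11). ∎

### C. Proof of Lemma 2

We first construct a weight.

**Claim 2.** *There are constants $\ell,c>0$ with the following property. For $s\in[0,s_*]$ and $k\ge\ell$, let*
$$\varrho(x)=\min\Big\{\Phi_s(|x|+\ell),\ \tfrac12\big(\Phi_s(|x|+\ell)+\Phi_s(k)\big)\Big\},$$
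$$\Delta=\varrho(x+\xi)-\varrho(x),\qquad W(x)=M(\theta_s(x))-\mathbb E\cosh\Delta.$$
*Then $W\ge c\,\omega$ on $\mathbb R$, and $W\ge c\,\theta_s^2$ on $\{|x|\ge k\}$.*

*Proof.* We have $|\varrho'(x)|\le\theta_s(|x|+\ell)$, with an additional factor $1/2$ when $|x|>k-\ell$. The constants below do not depend on $\ell$.

Put $\ell_0=x_0+1$ and $\lambda=\theta_s(|x|+\ell_0)$. By (2), $-U'\ge c\omega$ on $[x_0,\infty)$. Hence, by Claim 1(c),
$$M(\theta_s(x))-M(\lambda)\ge U(|x|+x_0)-U(|x|+x_0+1)\ge c\,\omega(x).$$

If $|\xi|\le\ell-\ell_0$, then $|\Delta|\le\lambda|\xi|$. In all cases $|\Delta|\le\lambda_\xi|\xi|$, where $\lambda_\xi=\max_{|y|\le|\xi|}\theta_s(x+y)\ge\lambda$. By Claim 1(a) and (c),
$$\cosh(\lambda_\xi\xi)-\cosh(\lambda\xi)\le(\lambda_\xi^2-\lambda^2)\,\xi^2e^{a|\xi|/4}\le C\omega(x)\langle\xi\rangle^6e^{a|\xi|/4}.$$
Thus $\mathbb E\cosh\Delta\le M(\lambda)+C\epsilon_\ell\,\omega(x)$, where
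$$\epsilon_\ell=\mathbb E\big[\langle\xi\rangle^6e^{a|\xi|/4};\,|\xi|>\ell-\ell_0\big]\to0\qquad\text{as }\ell\to\infty.$$
This proves the first bound for large $\ell$.

Now let $|x|\ge k$ and $\theta=\theta_s(x)$. If $|\xi|\le\ell$, then $|\Delta|\le\theta|\xi|/2$. Otherwise we use $\lambda_\xi\le C\langle\xi\rangle\theta$, which gives $\cosh\Delta-1\le C\theta^2\langle\xi\rangle^4e^{a|\xi|/4}$. Therefore $\mathbb E\cosh\Delta\le M(\theta/2)+C\epsilon_\ell\theta^2$. Since $M(\theta)-M(\theta/2)\ge3\sigma^2\theta^2/8$, the second bound follows for large $\ell$. ∎

*Step 1: parameters.* Let $z=s+iu$ and $\vartheta=\theta_s(k)$. For a constant $\epsilon\in(0,A^{-2}]$ to be fixed in Step 4, put
$$\eta=\epsilon u/\vartheta^2,\qquad s'=s+\eta u/4.$$
Then $|\eta|\le1$ and $0\le\eta u\le\vartheta^2$. Take $k_0$ large and $s_0$ small, so that $\vartheta^2\le\epsilon/2$, $|u|\le1$ and $s'\le s_*$. Then
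$$\cos u+\eta\sin u\ge1-\tfrac12u^2+\tfrac34\eta u\ge1+\tfrac12\eta u\ge e^{s'-s}.\tag{12}$$
Let $\varrho,\Delta,W$ be those of Claim 2 for the pair $(s',k)$. Put $\rho=\varrho/\sqrt{1+\eta^2}$ and $Hw=e^{U+z}w-Pw$.

*Step 2: a weighted inequality.* We show that every bounded measurable $w:\mathbb R\to\mathbb C$ satisfies
$$\|W^{1/2}e^{-\rho}w\|_2\le\sqrt2\,\|W^{-1/2}e^{-\rho}Hw\|_2,\tag{13}$$
where the norms are in $L^2(dx)$. The left side is finite, because $W$ is bounded and $e^{-\rho}\in L^2$.

Put $\phi=e^{-\rho}w$, $\zeta=\phi(x+\xi)\overline{\phi(x)}$ and $\Delta_1=\Delta/\sqrt{1+\eta^2}$. The map $(x,\xi)\mapsto(x+\xi,-\xi)$ preserves the product of Lebesgue measure and the noise law. It sends $(\Delta_1,\zeta)$ to $(-\Delta_1,\bar\zeta)$. Hence
$$\int e^{-2\rho}\bar w\,Pw\,dx=\mathbb E\int e^{\Delta_1}\zeta\,dx=\mathbb E\int\big(\cosh\Delta_1\operatorname{Re}\zeta+i\sinh\Delta_1\operatorname{Im}\zeta\big)\,dx.$$
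By Cauchy–Schwarz and the convexity of $\sinh$ on $[0,\infty)$,
$$\cosh\Delta_1\operatorname{Re}\zeta+\eta\sinh\Delta_1\operatorname{Im}\zeta\le|\zeta|\sqrt{1+(1+\eta^2)\sinh^2\Delta_1}\le|\zeta|\cosh\Delta.$$
Use $2|\zeta|\le|\phi(x)|^2+|\phi(x+\xi)|^2$, the same symmetry, and (12). We obtain
$$\operatorname{Re}\Big[(1-i\eta)\int e^{-2\rho}\bar w\,Hw\,dx\Big]\ge\int\big(e^{U+s'}-\mathbb E\cosh\Delta\big)|\phi|^2dx=\int W|\phi|^2dx.$$
Cauchy–Schwarz now gives (13).

*Step 3: a pointwise bound.* Let $w=\sum_{j\ge0}e^{-zj}(e^{-U}P)^jf_k$. The function $(e^{-U}P)^jf_k$ is bounded by $1$ and has Lipschitz constant at most $1+Cj$. Since $s>0$, $w$ is bounded and Lipschitz. It satisfies
$$Hw=e^{U+z}f_k,\qquad Hw'=e^{U+z}(f_k'+U'f_k-U'w)\quad\text{a.e.}$$
Claims 2 and 1(e) give
$$\|W^{-1/2}e^{-\rho}\mathbf 1_{\{|x|\ge k\}}\|_2\le CJ,\qquad J=\vartheta^{-3/2}\exp\Big(-\frac{\Phi_{s'}(k)}{\sqrt{1+\eta^2}}\Big).$$
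Apply (13) first to $w$. Then apply it to $w'$, using $|U'|\le C\omega\le CW$. This yields
$$\|W^{1/2}e^{-\rho}w\|_2+\|W^{1/2}e^{-\rho}w'\|_2\le CJ.$$
We have $|w(x)|^2\le2\int_x^{x+1}(|w|^2+|w'|^2)$, $W\ge c\langle x\rangle^{-3}$ and $\rho\le a(|x|+\ell)/4$. Hence
$$|w(x)|\le CJ\langle x\rangle^{3/2}e^{a|x|/4}.$$
In particular, $|Pw|\le CJ$ on $[-x_0,x_0]$.

The function $w-e^{-z}Kw-f_k=e^{-z}\big(e^{-U}-1+G(|\cdot|)\big)Pw$ vanishes outside $[-x_0,x_0]$. Thus (9) and (10) give $|g_z(f_k)|\le CJ$.

*Step 4: the exponent.* Since $s'-s\le\vartheta^2$, we have $\theta_{s'}(k)\asymp\vartheta$. By Claim 1(d), with constants independent of $\epsilon$,
$$\frac{\Phi_{s'}(k)}{\sqrt{1+\eta^2}}\ge\Phi_s(k)+\frac{\eta u}4m_{s'}(k)-\frac{\eta^2}2\Phi_{s'}(k)\ge\Phi_s(k)+(c\epsilon-C\epsilon^2)\frac{u^2k}{\vartheta^3}.$$
Fix $\epsilon$ so small that $c\epsilon-C\epsilon^2>0$. Since $v_s(k)\asymp k\vartheta^{-3}$, the lemma follows. ∎

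### D. Proof of Lemma 1

*Step 1: a priori bounds.* Lemma 2 with $u=0$, together with (10), gives
$$\bar g_s(x)\le C\Psi_s(x),\qquad x\ge0,\quad0\le s\le s_0.\tag{14}$$
The case $s=0$ follows by monotone convergence. In particular, $\mu=g_0(\mathbb R)<\infty$.

For $0\le x\le k$ we have $\Psi_s(x)\le\Psi_s(k)e^{a(k-x)/4}$. Summing (14) over unit intervals therefore gives
$$\int_{|x|<k}e^{-a(k-|x|)/2}\,g_s(dx)\le C\Psi_s(k).\tag{15}$$
Also $h_s\Psi_s=\theta_s^{-2}$ on $[0,\infty)$. Integration by parts, (14) and Claim 1(b) give, for $R\ge1$,
$$\int_{|x|\ge R}\chi h_s\,dg_s\le C\frac{\chi(R)}{\theta_s(R)^2}+C\int_R^\infty\frac{\chi}{\theta_s}\,dx\le CR^{-b}.\tag{16}$$

*Step 2: an exact identity.* For $0<\theta\le a/4$, put
$$Q_\theta(y)=\frac1{2\theta}\,\mathbb E\sinh\big(\theta(|\xi|-|y|)_+\big).$$
Then
$$0\le Q_\theta(y)\le Ce^{-a|y|/2},\qquad\int_{-1}^1Q_\theta\ge c,\qquad\int_{\mathbb R}Q_\theta=\frac{M(\theta)-1}{\theta^2}.\tag{17}$$
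If $w$ is continuous and $w''$ is a locally finite signed measure, variation of constants gives, for $d\ge0$,
$$w(x+d)+w(x-d)-2\cosh(\theta d)w(x)=\int\frac{\sinh\big(\theta(d-|y-x|)_+\big)}{\theta}\,(w''-\theta^2w)(dy).$$
Take $d=|\xi|$ and average. For $|x|\ge x_0$ and the constant $\theta=\theta_s(x)$, we have $e^{-s}Kw(x)=Pw(x)/M(\theta)$. Hence
$$w(x)-e^{-s}Kw(x)=-\frac1{M(\theta)}\int Q_\theta(y-x)\,(w''-\theta^2w)(dy).\tag{18}$$
For the functions used below, the integrals converge absolutely by (17) and Claim 1(c).

*Step 3: test functions.* For $l\ge x_0$, consider the bounded function
$$w_{s,l}(x)=\theta_s(x)^{-1/2}\exp\big(\min\{\Phi_s(|x|),\,2\Phi_s(l)-\Phi_s(|x|)\}\big)\le h_s(x).$$
Write $\delta_y$ for the unit mass at $y$. Direct differentiation gives
$$w_{s,l}''=\big(\theta_s^2+\theta_s^{1/2}(\theta_s^{-1/2})''\big)w_{s,l}+2\theta_s(0)^{1/2}\delta_0-2\theta_s(l)^{1/2}e^{\Phi_s(l)}(\delta_l+\delta_{-l}).$$
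By Claim 1(b), $\theta_s^{1/2}(\theta_s^{-1/2})''=O(\langle x\rangle^{-2})$. Define $j_{s,l}$ and $r_{s,l}$ by
$$j_{s,l}(x)=\frac{Q_{\theta_s(x)}(l-x)+Q_{\theta_s(x)}(l+x)}{M(\theta_s(x))},$$
$$w_{s,l}-e^{-s}Kw_{s,l}=2\theta_s(l)^{1/2}e^{\Phi_s(l)}j_{s,l}+r_{s,l}.\tag{19}$$
Also put $r=h_0-Kh_0$. We claim that
$$|r_{s,l}|\le C\chi h_s,\qquad|r|\le C\chi h_0,\tag{20}$$
with $C$ independent of $l$.

For $|x|\ge x_0$, use (18). The atoms at $\pm l$ produce the first term on the right of (19). The atom at $0$ contributes $O(e^{-a|x|/2})$. By Claim 1(a) and (c), the remaining density at $x+y$ has absolute value at most
$$\big(|\theta_s(x+y)^2-\theta_s(x)^2|+C\langle x+y\rangle^{-2}\big)h_s(x+y)\le C\langle y\rangle^5e^{a|y|/4}\chi(x)h_s(x).$$
Integrating against (17) gives the bound. For $|x|<x_0$, the left side of (19) is uniformly bounded, and the term containing $j_{s,l}$ is $O(e^{-al/4})$. The argument for $r$ is the same, without the atoms at $\pm l$. This proves (20).

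*Step 4: passage to the limit.* By (16) and (20), $g_0(|r|)<\infty$. Since $q_{n+1}(h_0)=q_n(h_0)-q_n(r)$, the limit
$$\kappa_0=\lim_nq_n(h_0)=Ph_0(0)-g_0(r)$$
exists and is finite.

Let $s\to0$ and $l\to\infty$. Then $w_{s,l}\to h_0$ pointwise, and $w_{s,l}\le C\langle x\rangle e^{a|x|/4}$. For fixed $x$, the term containing $j_{s,l}$ in (19) is $O(e^{-al/4})$. Hence $r_{s,l}\to r$ pointwise, and boundedly on compact sets. Moreover, $g_s\to g_0$ in total variation. Together with (16) and (20), this gives $g_s(r_{s,l})\to g_0(r)$.

Inserting (19) in (9), we obtain
$$g_s(j_{s,l})=\big(\tfrac12\kappa_0+o(1)\big)\theta_s(l)^{-1/2}e^{-\Phi_s(l)}.$$
Integrate over $l\ge k$ and use Claim 1(e). As $s\to0$ and $k\to\infty$,
$$g_s(F_k)=\big(\tfrac12\kappa_0+o(1)\big)\Psi_s(k),\qquad F_k(x)=\int_{|y|\ge k}\frac{Q_{\theta_s(x)}(y-x)}{M(\theta_s(x))}\,dy.$$
On $\{|x|\ge k\}$, we have $\theta_s(x)\to0$ uniformly. So for fixed $d>0$, (17) gives
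$$F_{k-d}\ge\big(\tfrac12\sigma^2-o(1)-Ce^{-ad/2}\big)\mathbf 1_{\{|x|\ge k\}},$$
$$F_{k+d}\le\big(\tfrac12\sigma^2+o(1)\big)\mathbf 1_{\{|x|\ge k\}}+Ce^{-ad/2}e^{-a(k-|x|)/2}\mathbf 1_{\{|x|<k\}}.$$
Integrate against $g_s$, and use (15) and $\Psi_s(k\pm d)\sim\Psi_s(k)$. Letting $d\to\infty$ afterwards gives $\bar g_s(k)/\Psi_s(k)\to\kappa_0/\sigma^2$.

*Step 5: positivity of $\kappa_0$.* Let $\tilde h=(1-\langle x\rangle^{-b/2})h_0$. Apart from a finite atom at $0$,
$$\tilde h''-\theta_0^2\tilde h=\big(b\,\theta_0\langle x\rangle^{-1-b/2}+O(\langle x\rangle^{-2})\big)h_0.$$
Apply (18). Keep the positive term only on $|y-x|\le1$, and bound the other terms as in Step 3. For $|x|\ge x_0$, this gives
$$K\tilde h-\tilde h\ge\big(c\,\theta_0\langle x\rangle^{-1-b/2}-C\chi\big)h_0.$$
By Claim 1(b), the right side is non-negative outside some interval $[-R,R]$.

Let $C_0=\max_{|x|\le R}\tilde h$ and $\hat h=(\tilde h-C_0)_+$. Wherever $\hat h>0$, we have $K\hat h\ge K\tilde h-C_0\ge\hat h$. Thus $K\hat h\ge\hat h$ everywhere, and $q_n(\hat h)$ is non-decreasing in $n$.

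By Definition 1 and symmetry, $\mathbb P(\xi\ge d,\ G(|\xi|)<1)>0$ for some $d>0$. Since $G$ is non-increasing, $n$ such increments occur in succession without influence with positive probability. As $\hat h(x)\to\infty$, we get $q_n(\hat h)>0$ for large $n$. Finally $h_0\ge\hat h$, so $\kappa_0>0$. ∎

### E. Proof of Proposition 1

(a) By Claim 1(b) and (d), $m_0(k)=o(k^2)=o(t)$ and $\sqrt{v_0(k)}=o(m_0(k))$. Thus $s=0$ in (4), and the normal factor tends to $1$.

Expansion (5) follows by inserting $L(\theta)=\sigma^2\theta^2/2+(\mathbb E\xi^4-3\sigma^4)\theta^4/24+O(\theta^6)$ in $L(\theta_0)=-\log(1-G)$. For (3), it gives
$$\theta_0(x)=\frac{\sqrt{2B}}{\sigma}x^{\delta/2-1}+O\big(x^{-3(2-\delta)/2}\big).$$
The error is integrable at infinity when $\delta<4/3$. In that case $\Phi_0(k)-c_*k^{\delta/2}$ converges, which gives the stated formula.

(b) Choose $0<B'<B$ with $2\sqrt{2B'}/(\sigma\delta)>c'$. For large $x_1$, the function $G_*(x)=B'\max\{x,x_1\}^{-(2-\delta)}$ is regular and satisfies $G_*\le G$. Replacing $G$ by $G_*$ can only increase each measure $q_n$. Since $p_j\le1$, (7) and (14) give
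$$\mathbb P_0(|Y(t)|\ge k)\le C\Psi_0^*(k),$$
where $\Psi^*_0$ is computed from $G_*$. By (5), $-\log\Psi_0^*(k)\sim\frac{2\sqrt{2B'}}{\sigma\delta}k^{\delta/2}$, and the bound follows. ∎

### F. Proof of Proposition 2

Let $\tau=\min\{n\ge1:|Y(n)|\ge k\}$ and $e_k=\mathbb P_0(\tau\le T)$. We first show that
$$e_k\sim\kappa_0/h_0(k)=\mu\Lambda(k).\tag{21}$$

Let $g^{(k)}(f)=\sum_{n\ge1}\mathbb E_0[f(Y(n));\,n\le T,\ n<\tau]$. These measures are supported in $(-k,k)$ and increase to $g_0$. Telescoping gives
$$\mathbb E_0[h_0(Y(\tau));\,\tau\le T]=Ph_0(0)-g^{(k)}(r)\to\kappa_0.$$

To control the overshoot, put $d=\theta_0(k)^{-1/2}$. For $|x|<k$, Claim 1(c) gives
$$\mathbb E\big[h_0(x+\xi);\,|x+\xi|>k+d\big]\le Ch_0(k)e^{-a(k+d-|x|)/2}.$$
Integrate against $\delta_0+g^{(k)}$, and use (15) and $e^{-ak/2}\le C\Psi_0(k)$. We find
$$\mathbb E_0\big[h_0(Y(\tau));\,\tau\le T,\ |Y(\tau)|>k+d\big]\le C\theta_0(k)^{-2}e^{-ad/2}\to0.$$
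By Claim 1(b), $h_0$ is eventually increasing, and $h_0\sim h_0(k)$ uniformly on $[k,k+d]$. This proves (21).

The rest is the standard argument for regenerative maxima (cf. [14]). The excursion maxima are i.i.d., and almost surely $(1+o(1))t/\mu$ excursions are completed by time $t$. Hence, for each $\epsilon\in(0,1)$, the probability in (a) lies between
$$(1-e_k)^{(1+\epsilon)t/\mu}-o(1)\qquad\text{and}\qquad(1-e_k)^{(1-\epsilon)t/\mu}+o(1).$$
With (21), this proves (a).

For (b), let $D=\lceil2\mu\rceil$. Almost surely, the $j$-th excursion lies within the time interval $[j,Dj]$ for all large $j$. If $\sum_je_{k_j}<\infty$, the first Borel–Cantelli lemma shows that its maximum is eventually below $k_j$. Hence $|Y(t)|<k_t$ eventually.

If the sum diverges, then $\sum_je_{k_{Dj}}=\infty$ by monotonicity. By the second Borel–Cantelli lemma, the maximum of the $j$-th excursion is at least $k_{Dj}$ infinitely often. Hence $|Y(t)|\ge k_t$ infinitely often. By (21), $\sum_je_{k_j}$ and $\sum_t\Lambda(k_t)$ converge or diverge together. ∎
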